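# The Nash Gap of Adversarial Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normality theory of Metzger (2022) concerns adversarial estimators that solve the sample game up to a Nash tolerance of $o_{\mathbb P}(1/n)$. We determine how small this tolerance can be in smooth, correctly specified models with $k$ parameters. For a nearly convex adversary class containing the linearized best responses, and under nondegeneracy conditions, $o_{\mathbb P}(1/n)$ is unattainable whenever the model is curved. This covers $f$-GANs, generalized empirical likelihood and conditional moment estimators.

We obtain exact results for $f$-GANs on $[0,1]^d$ whose densities are positive, whose densities and scores are $p$-Hölder with $p>4d$, and whose discriminators approximate nested symmetric convex subsets of a Hölder ball. We derive the limit law of the smallest tolerance. For Hölder-ball discriminators and non-integer $p$, its worst-case order is $n^{-1+1/(2+2p/d+2/k)}$. Finally, some sieve in our class yields efficient equilibria at every interior parameter if and only if the Kullback–Leibler divergence on the model is a Bregman divergence in $k$ coordinates. The logistic location model fails this condition.

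## 1 Introduction

An adversarial estimator, or A-estimator, solves a zero-sum game whose payoff $M_n(\theta,\lambda)=\mathbb E_n l(\theta,\lambda,Y)$ is an average over $n$ iid observations. Metzger (2022) defines it through an approximate Nash condition:

$$
M_n(\hat\theta_n,\hat\lambda_n)\le \inf_{\theta\in\Theta}M_n(\theta,\hat\lambda_n)+\tilde\eta_n,\qquad
M_n(\hat\theta_n,\hat\lambda_n)\ge \sup_{\lambda\in\Lambda_n}M_n(\hat\theta_n,\lambda)-\eta_n. \tag{1.1}
$$

His convergence rates also hold for sequential minimax solutions. His normality results (Theorems 3.3 and 3.4), and hence his efficiency result for $f$-GANs (Corollary 4.2.1), require (1.1) with $\eta_n+\tilde\eta_n=o_{\mathbb P}(1/n)$. We call such a sequence of pairs a *fine equilibrium*.

The tolerances are meant to absorb numerical error. However, no algorithm can push their sum below the *Nash gap*

$$
\Gamma_n=\inf_{\theta\in\Theta}\sup_{\lambda\in\Lambda_n}M_n(\theta,\lambda)-\sup_{\lambda\in\Lambda_n}\inf_{\theta\in\Theta}M_n(\theta,\lambda). \tag{1.2}
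$$

The size of $\Gamma_n$ therefore decides how far a normality theory based on (1.1) can reach.

Earlier work does not settle this size. Farnia and Ozdaglar (2020) construct GANs without Nash equilibria when the generator cannot produce the target distribution. They point out that an empirical distribution is usually such a target, whereas a correctly specified population game does have an equilibrium. This leaves open whether sampling error creates a gap that matters at scale $1/n$. Arora et al. (2017) obtain approximate equilibria by mixing or enlarging generators, and Grnarova et al. (2019) use the duality gap to monitor training. The inference results of Biau et al. (2020), Meitz (2021), Shen, Chen and Zhang (2022) and Kaji, Manresa and Pouliot (2023) concern sequential solutions, which need not be equilibria.

Our starting point is that a player who cannot gain by moving to another parameter cannot gain by randomizing either. A Nash estimator must therefore fit the sample as well as every *mixture* of the model does. In a curved model, mixtures can fit noise in additional directions. This connects $\Gamma_n$ to likelihood ratio tests against mixtures, whose limits are suprema of Gaussian processes (Dacunha-Castelle and Gassiat, 1999; Azaïs, Gassiat and Mercadier, 2009). The new difficulty is the constrained nonparametric adversary, which can make both terms of (1.2) much larger than their difference.

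We make four contributions, all for finite-dimensional, correctly specified models. The first holds under conditions G1–G4 below. The others concern $f$-GANs under the smoothness and sieve conditions F1–F3.

1. We bound $n\Gamma_n$ from below for a general class of A-estimators. In curved models, fine equilibria do not exist.
2. We derive the limit law of $n\Gamma_n$, which may be a point mass at infinity. We also show that restricting the generator to a neighborhood of radius $o(n^{-1/4})$ restores fine equilibria, and that this radius is sharp under nonzero second-order curvature.
3. For Hölder-ball discriminators, we show that $\Gamma_n=O_{\mathbb P}(n^{-1+1/(2+2p/d+2/k)})$. For non-integer $p$ we construct a model attaining this order, with no logarithmic loss.
4. We characterize the models to which efficiency of fine equilibria can be extended by changing the sieve within F3. They are exactly those on which the Kullback–Leibler divergence is Bregman.

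Section 2 introduces the examples, Section 3 presents the theory, and Section 4 applies it. Definitions, supporting lemmas and the longer proofs are in Appendices A–C.

## 2 Examples

Let $Z$ be a subvector of $Y$, and let the adversary be a possibly vector-valued function $\lambda(Z)$. Each of our examples has the form

$$
M_n(\theta,\lambda)=\mathbb E\,\ell_0(\theta,\lambda(Z),Y)+(\mathbb E_n-\mathbb E)\,\ell_1(\theta,\lambda(Z),Y),\qquad \ell_i(\theta,0,y)=0. \tag{2.1}
$$

Write $w$ for the second argument of $\ell_i$, and define

$$
\Omega(Z)=-\mathbb E[\partial_w^2\ell_0(\theta_*,0,Y)\mid Z],\qquad
g_\theta(Z)=\Omega(Z)^{-1}\mathbb E[\partial_w\ell_0(\theta,0,Y)\mid Z].
$$

The function $g_\theta$ is the adversary's linearized best response to $\theta$. We call the model *curved* if some $g_\theta$ lies outside the span of the components of $\dot g=\nabla_\theta g_{\theta_*}$.

### 2.1 Minimum $f$-Divergence

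Let $\mathbb P_\theta$ have density $\rho_\theta$, and let $\mathbb P=\mathbb P_{\theta_*}$. The $f$-GAN of Nowozin, Cseke and Tomioka (2016) has payoff

$$
M_n(\theta,\lambda)=\int\lambda\rho_\theta-\mathbb E_nf_*(\lambda(Y)), \tag{2.2}
$$

where the convex conjugate is normalized by $f_*(0)=0$ and $f_*'(0)=f_*''(0)=1$. Here $Z=Y$, $\ell_1=-f_*(w)$ and $\ell_0=w\rho_\theta/\rho_{\theta_*}-f_*(w)$. Thus $\Omega=1$, and $g_\theta$ equals

$$
r_\theta=\rho_\theta/\rho_{\theta_*}-1.
$$

### 2.2 Generalized Empirical Likelihood

For the restriction $\mathbb E\,m(Y,\theta_*)=0$, take $Z$ constant and $\ell_0=\ell_1=-f_*(w^\top m(Y,\theta))$ (Newey and Smith, 2004). Then $\Omega=\mathbb E[m(Y,\theta_*)m(Y,\theta_*)^\top]$ and $g_\theta=-\Omega^{-1}\mathbb E\,m(Y,\theta)$.

### 2.3 Conditional Moment Restrictions

For the restriction $\mathbb E[m(Y,\theta_*)\mid Z]=0$, Metzger studies the loss $\ell_0=\ell_1=m(Y,\theta)^\top w-|w|^2/4$, following Dikkala et al. (2020). Here $g_\theta=2\mathbb E[m(Y,\theta)\mid Z]$.

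## 3 General Theory

**Roadmap.** Section 3.1 relates the gap to the two definitions of an A-estimator, and Section 3.2 gives the general lower bound. Sections 3.3–3.6 treat $f$-GANs: the limit law, the worst-case rate, efficiency, and local equilibria.

**Notation.** Throughout, $\Theta\subset\mathbb R^k$ is compact and convex, with $\theta_*$ in its interior. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb P)$, and $|\cdot|$ for the Euclidean norm. The operator $\mathbb E$ integrates over $Y$ with estimates held fixed, while $\mathbf E$ integrates over all randomness. The relation $a\prec b$ means $a\le Cb$ with $C$ independent of $n$. The Hölder space on $[0,1]^d$ is $\mathcal H^p$. We put $\alpha=p/d$ and $\kappa=1/k$.

### 3.1 Nash Gap and Minimax Solutions

Let $U_n(\theta)=\sup_{\lambda\in\Lambda_n}M_n(\theta,\lambda)$ and $\underline U_n(\lambda)=\inf_\theta M_n(\theta,\lambda)$. The smallest total tolerance with which a pair satisfies (1.1) is

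$$
U_n(\theta)-\underline U_n(\lambda)=\Gamma_n+[U_n(\theta)-\inf U_n]+[\sup\underline U_n-\underline U_n(\lambda)]. \tag{3.1}
$$

All three terms are nonnegative. Hence fine equilibria exist if and only if $n\Gamma_n=o_{\mathbb P}(1)$, and their first components minimize $U_n$ up to $o_{\mathbb P}(1/n)$.

### 3.2 A Lower Bound for A-Estimators

**Theorem 3.1 (Curvature Excludes Fine Equilibria).** *Consider the payoff (2.1), and assume for some $c>0$:*

- *G1: $Z\in[0,1]^d$. The sieve $\Lambda_n$ is within Hausdorff distance $o(1/n)$ of a convex set $\Lambda_*$ that is bounded in $\mathcal H^p$, where $p>d/2$.*
- *G2: $\partial_w\ell_0$, $\partial_w\ell_1$ and their derivatives in $(\theta,w)$ up to order two are bounded, for $w$ in a bounded convex set containing all values of the functions in $\Lambda_*$ and $\Lambda_n$. The eigenvalues of $\Omega(Z)$ are at least $c$.*
- *G3: $g_{\theta_*}=0$, $\|g_\theta\|\ge c|\theta-\theta_*|$, and $\mathbb E\,\ell_0(\theta_*,\lambda(Z),Y)\le-c\|\lambda\|^2$ on $\Lambda_*$. The set $\Lambda_*$ contains $\pm cg_\theta$ for all $\theta$, and $\pm c\dot g_j$ for $j\le k$.*
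- *G4: For some $\theta_1$, write $g_{\theta_1}=a^\top\dot g+u$, where $u$ is orthogonal to every $\dot g_j$ under $\langle u,v\rangle_\Omega=\mathbb E[u^\top\Omega v]$. Then $\sigma^2=\operatorname{Var}[\partial_w\ell_1(\theta_*,0,Y)^\top u(Z)]>0$.*

*Then there are random variables $\xi_n\to_d\mathcal N(0,1)$ such that*

$$
n\Gamma_n\ge\frac{\sigma^2}{2\|u\|_\Omega^2}\,(\xi_n\vee0)^2-o_{\mathbb P}(1).
$$

*In particular, fine equilibria do not exist.*

**Remark 3.1 (Discussion of Assumptions).** G1 holds for the regularized networks of Metzger's Theorem 3.4 when the target class is a bounded convex Hölder class on the cube. Undersmoothing gives one side of the Hausdorff bound, and regularization gives the other. G2 and G3 express smoothness, correct specification and identification. G4 says that the model is curved and that the data are noisy in the curved direction. Theorem 3.1 does not contradict Metzger's normality theorems, which are conditional on (1.1). It shows that in these models no estimator meets their hypothesis.

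### 3.3 Limit Distribution of the Gap

For the rest of Section 3, the payoff is (2.2). Let $s_\theta=\nabla_\theta\log\rho_\theta$, and let $I(\theta)$ be the Fisher information. We assume:

- **F1:** The densities $\rho_\theta$ on $[0,1]^d$ are uniformly bounded away from zero, and $\theta\mapsto\rho_\theta$ is $C^2$ in the supremum norm. Both $\rho_\theta$ and $\nabla_\theta\rho_\theta$ are bounded in $\mathcal H^p$, where $p>4d$. Every interior parameter is identified and has nonsingular Fisher information.
- **F2:** $f_*$ is convex and $C^3$ on an interval $[-B,B]$, in which all discriminators take their values.
- **F3:** $\Lambda_n$ is within Hausdorff distance $o(1/n)$ of a closed, convex, symmetric class of discriminators $\Lambda_n^\circ$. These classes are nonrandom and increasing in $n$, and their union is bounded in $\mathcal H^p$. Its closed linear span $V\subset L^2(\mathbb P)$ contains the constants. With $\Pi_V$ the projection onto $V$, we have $\Pi_Vr_\theta\ne0$ for $\theta\ne\theta_*$, and $J=\mathbb E[(\Pi_Vs_{\theta_*})(\Pi_Vs_{\theta_*})^\top]$ is nonsingular.

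Put $x_\theta=\Pi_Vr_\theta$, and let $T$ be the span of the components of $\Pi_Vs_{\theta_*}$. Let $K$ be the closed convex cone generated by the projections of the $x_\theta$ onto $T^\perp$. For the isonormal process $W$ on $L^2(\mathbb P)$, define

$$
\omega(K)=\sup\{W(x):x\in K,\ \|x\|\le1\}\in[0,\infty].
$$

**Theorem 3.2 (Limit Law of the Nash Gap).** *Under F1–F3:*

*i) $2n\Gamma_n\to_d\omega(K)^2$ in $[0,\infty]$. Fine equilibria exist if and only if $K=\{0\}$.*

*ii) Every $\hat\theta_n$ with $U_n(\hat\theta_n)\le\inf U_n+o_{\mathbb P}(1/n)$ satisfies $\sqrt n(\hat\theta_n-\theta_*)\to_d\mathcal N(0,J^{-1})$.*

**Remark 3.2 (Discussion of Assumptions).** The restriction $p>4d$ is the one in Metzger's Theorem 3.4. Besides his networks with a Hölder ball as target, F3 allows norm-bounded linear discriminators and series sieves. No entropy condition is imposed on $K$. Part ii) is a companion to the normality results for sequential solutions cited in the introduction. We need it to identify the variance attained by equilibria.

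**Remark 3.3.** A larger tolerance does not repair the Nash definition. By (3.1) and the expansion (C.2), the shifted estimator $\hat\theta_n+h/\sqrt n$ belongs to a pair with tolerance $\Gamma_n+(h^\top Jh/2+o_{\mathbb P}(1))/n$. Suppose that $K\ne\{0\}$ and $\omega(K)<\infty$. The limit law then has unbounded support. Any deterministic tolerance that is attainable with probability tending to one therefore admits every such shift.

### 3.4 Worst-Case Rate of the Gap

The gap can exceed $1/n$ by a power of $n$, even when $\theta$ is scalar.

**Theorem 3.3 (Sharp Rate).** *Assume F2, and let $\Lambda_n$ be as in F3 with $\Lambda_n^\circ=\Lambda_*$ containing a ball of $\mathcal H^p$ around zero, where $p>4d$. Set*

$$
N=n^{1/(2+2p/d+2/k)}.
$$

*i) Every model satisfying F1 has $\Gamma_n=O_{\mathbb P}(N/n)$.*

*ii) For every $d$, $k$ and non-integer $p>4d$, there is a model satisfying F1, not depending on $n$, such that $\mathbb P(\Gamma_n\ge cN/n)\to1$ for some $c>0$.*

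The model in ii) oscillates in $\theta$ at every scale. Its convex hull then contains a cube of dimension of order $N$ and side of order $n^{-1/2}$, so mixtures can fit that many coordinates of the noise.

### 3.5 Efficiency of Equilibria

A smaller discriminator class may see less curvature, but it may also lose information. The next theorem determines when both problems can be avoided.

**Theorem 3.4 (Efficient Equilibria).** *Under F1 and F2, the following are equivalent.*

*a) There is one sieve $(\Lambda_n)$ such that, at every interior $\theta_*$, F3 holds and some fine equilibrium satisfies $\sqrt n(\hat\theta_n-\theta_*)\to_d\mathcal N(0,I(\theta_*)^{-1})$.*

*b) There are maps $a,b:\Theta\to\mathbb R^k$ and $A,C:\Theta\to\mathbb R$ such that*

$$
\mathrm{KL}(\mathbb P_\theta\|\mathbb P_\vartheta)=A(\theta)+C(\vartheta)-a(\theta)^\top b(\vartheta)\qquad\text{for all }\theta,\vartheta\in\Theta. \tag{3.2}
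$$

*c) The Kullback–Leibler divergence on the model is Bregman in $k$ coordinates (Definition 3).*

*Proof.* By F1 the norms of the spaces $L^2(\mathbb P_\theta)$ are equivalent, so $V$ does not depend on the true parameter. Fix an interior $\theta_*$ and put $h_\vartheta=\log(\rho_\vartheta/\rho_{\theta_*})$. Scores are derivatives of the $h_\vartheta$, and the $h_\vartheta$ are integrals of scores along segments. The two families therefore have the same closed span.

*a) implies b).* By (3.1) and Theorem 3.2 ii), efficiency at an interior $\vartheta$ gives $J=I(\vartheta)$ there. Hence the components of $s_\vartheta$ lie in $V$. By continuity this holds for all $\vartheta$, so every $h_\vartheta$ lies in $V$. Theorem 3.2 i) at $\theta_*$ gives $\Pi_Vr_\theta=a(\theta)^\top s_{\theta_*}$ for some $a(\theta)\in\mathbb R^k$. Consequently

$$
\int h_\vartheta\rho_\theta=\mathbb Eh_\vartheta+a(\theta)^\top\mathbb E[s_{\theta_*}h_\vartheta].
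$$

Since $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_\vartheta)=\int(h_\theta-h_\vartheta)\rho_\theta$, this proves (3.2).

*b) implies a).* Let $\Lambda_n=\Lambda_n^\circ$ be a small fixed multiple of the closed symmetric convex hull of the constant $1$ and all components of all scores. This set is bounded in $\mathcal H^p$ by F1. At any interior $\theta_*$ we have $J=I(\theta_*)$. Moreover, $\langle r_\theta,h_\theta\rangle$ is a symmetrized Kullback–Leibler divergence, so it is positive for $\theta\ne\theta_*$. Thus F3 holds. By (3.2),

$$
\langle r_\theta,h_\vartheta\rangle=(a(\theta)-a(\theta_*))^\top(b(\vartheta)-b(\theta_*)),\qquad\langle r_\theta,1\rangle=0.
$$

Every linear relation among the vectors $a(\theta)-a(\theta_*)$ therefore also holds among the $x_\theta$. Their span has dimension at most $k$ and contains $T$, so it equals $T$. Hence $K=\{0\}$, and Theorem 3.2 gives a).

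*b) is equivalent to c).* A Bregman divergence has the form (3.2). Conversely, put $\varphi(z)=\sup_\vartheta\{z^\top b(\vartheta)-C(\vartheta)\}$. The divergence is nonnegative and vanishes on the diagonal, so at $z=a(\theta)$ the supremum equals $A(\theta)$ and is attained by $\vartheta=\theta$. Thus $b(\theta)$ is a subgradient there, and $C(\theta)=a(\theta)^\top b(\theta)-A(\theta)$. Substituting into (3.2) gives c). ∎

**Remark 3.4.** Exponential families, mixture families and their products satisfy (3.2). The first two are the standard dually flat models of Amari and Nagaoka (2000). Nock et al. (2017) relate population $f$-GAN objectives to Bregman divergences in deformed exponential families. Theorem 3.4 shows that Bregman structure is necessary for a property of the sample game. It matters that the sieve is fixed in advance: the theorem does not cover discriminators built around the true value or a pilot estimate.

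### 3.6 Local Equilibria

One can also weaken (1.1) by limiting the generator's deviations. Let $\Gamma_n(\delta)$ be the gap when $\Theta$ is replaced by $\{\theta\in\Theta:|\theta-\theta_*|\le\delta\}$.

**Theorem 3.5 (Critical Radius).** *Assume F1–F3 and $\sqrt n\,\delta_n\to\infty$.*

*i) If $n^{1/4}\delta_n\to0$, then $n\Gamma_n(\delta_n)=o_{\mathbb P}(1)$.*

*ii) Suppose that $\liminf n^{1/4}\delta_n>0$ and that some second directional derivative $\partial_v^2x_{\theta_*}$ lies outside $T$. Then $\liminf\mathbb P(n\Gamma_n(\delta_n)>c)>0$ for some $c>0$.*

## 4 Application to Examples

### 4.1 Minimum $f$-Divergence

We begin with the discriminators used in Metzger's efficiency result.

**Proposition 4.1.** *Assume F1 and F2, and take a sieve as in Theorem 3.3. Fine equilibria exist if and only if all densities $\rho_\theta$ lie in one $k$-dimensional affine space. In particular:*

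*i) For $\rho_\theta(y)=1+\frac12\cos(2\pi y-\theta)$ with $|\theta|\le1$ and $\theta_*=0$, the limit law of $2n\Gamma_n$ is the equal mixture of $\chi_1^2$ and a point mass at zero.*

*ii) For the law $\mathcal N(\mu,v)$ reduced modulo one, with $(\mu,v)\in[-\frac12,\frac12]\times[1,3]$ and $\theta_*=(0,2)$, we have $n\Gamma_n\to\infty$ in probability.*

*Proof.* Here $V=L^2(\mathbb P)$, so $K=\{0\}$ exactly when every $\rho_\theta-\rho_{\theta_*}$ lies in the span of the components of $\nabla_\theta\rho_{\theta_*}$.

In i), the projection of $r_\theta$ onto $T^\perp$ is $1-\cos\theta$ times a fixed nonzero function. Hence $K$ is a half-line.

In ii), $\rho_{\theta_*}$ is a mixture of the $\rho_{(\mu,1)}$ whose mixing density is bounded away from zero. Perturb this density by small multiples of $\pm\cos(2\pi j\mu)$, for $j\ge1$. This shows that $K$ contains an infinite-dimensional subspace, so $\omega(K)=\infty$. ∎

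An exponential family that fails the affine condition can be rescued by a smaller sieve, by Theorem 3.4. The leading example of Kaji, Manresa and Pouliot (2023) cannot.

**Proposition 4.2.** *Consider the logistic location model with $\Theta=[-1,1]$, mapped to $[0,1]$ by the standard logistic distribution function. Under F2, no sieve satisfying F3 has efficient fine equilibria at every interior parameter.*

*Proof.* The densities $\rho_\theta(y)=e^\theta/(y+e^\theta(1-y))^2$ satisfy F1 for every $p>4$. Direct integration gives $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_\vartheta)=\gamma(\theta-\vartheta)$, where

$$
\gamma(t)=t\coth(t/2)-2=t^2/6-t^4/360+O(t^6).
$$

Under (3.2), mixed differences of this kernel would have rank at most one. So would their limit, the kernel $-\gamma''(\theta-\vartheta)$. But its determinant on $\{0,t\}^2$ is $\gamma''(0)^2-\gamma''(t)^2$, which is nonzero for small $t\ne0$. ∎

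### 4.2 Generalized Empirical Likelihood

**Proposition 4.3.** *Let $m$ and its first two derivatives in $\theta$ be bounded. Suppose that $\theta_*$ is the only zero of $\mathbb E\,m(Y,\theta)$, that the Jacobian there has rank $k$, and that $\Omega$ is nonsingular. Let $f_*$ be $C^3$ near zero, and let $\Lambda_n$ be a sufficiently small fixed ball around zero. If some $\mathbb E\,m(Y,\theta_1)$ lies outside the column space of the Jacobian, then $2n\Gamma_n\ge(\xi_n\vee0)^2-o_{\mathbb P}(1)$ with $\xi_n\to_d\mathcal N(0,1)$.*

*Proof.* G1 and G2 are immediate. G3 follows from compactness, the rank condition and $f_*''(0)=1$. Finally, $u\ne0$ and $\sigma^2=u^\top\Omega u$, so Theorem 3.1 applies. ∎

### 4.3 Conditional Moment Restrictions

Metzger's Proposition 4.6 allows nonlinear moment functions. Its equilibrium requirement already fails in exponential regression.

**Proposition 4.4.** *Let $y=e^{\theta_*Z}+\varepsilon$, where $Z$ is uniform on $[0,1]$ and $\varepsilon$ is bounded, centered, nondegenerate and independent of $Z$. Let $\Theta=[-1,1]$, $\theta_*=0$ and $m=y-e^{\theta Z}$. If $\Lambda_n$ satisfies G1 with $\Lambda_*$ a Hölder ball around zero, fine equilibria do not exist.*

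*Proof.* We have $g_\theta=2(1-e^{\theta Z})$ and $\dot g=-2Z$, so G2 and G3 hold. Since $g_1$ is not a multiple of $Z$, we get $u\ne0$ and $\sigma^2=\mathbb E\varepsilon^2\,\|u\|^2>0$. ∎

## 5 Conclusion

The Nash condition makes an estimator compete with all mixtures of its model. In the curved models studied here, this costs at least order $1/n$ with positive probability, and it can cost polynomially more. For $f$-GANs with sieves satisfying F3, efficiency of fine equilibria extends exactly to models with Bregman Kullback–Leibler divergence. Minimax solutions remain asymptotically normal without that restriction. We have not treated unregularized network sieves or infinite-dimensional $\theta$.

## A Definitions

**Definition 1 (Function Classes).** Let $j$ be the largest integer strictly below $p$. The norm $\|g\|_{\mathcal H}$ of $\mathcal H^p$ is the sum of the supremum norms of the derivatives of order at most $j$ and the $(p-j)$-Hölder constants of those of order $j$. Closedness of discriminator classes, and Hausdorff distances between them, refer to the supremum norm. A set $\Lambda$ is symmetric if $\Lambda=-\Lambda$.

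**Definition 2 (Isonormal Process).** $W$ is the centered Gaussian process on $L^2(\mathbb P)$ with $\mathbf E[W(x)W(y)]=\langle x,y\rangle$. Its suprema are taken over countable dense subsets.

**Definition 3 (Bregman Models).** The Kullback–Leibler divergence is Bregman in $k$ coordinates if

$$
\mathrm{KL}(\mathbb P_\theta\|\mathbb P_\vartheta)=\varphi(a(\theta))-\varphi(a(\vartheta))-b(\vartheta)^\top(a(\theta)-a(\vartheta)).
$$

Here $a:\Theta\to\mathbb R^k$, the convex function $\varphi:\mathbb R^k\to(-\infty,\infty]$ is finite on $a(\Theta)$, and $b(\vartheta)$ is a subgradient of $\varphi$ at $a(\vartheta)$.

## B Supporting Lemmas

**Lemma B.1 (Results from the Literature).**

*a) (Zhai, 2018, Theorem 1.1.) The sum of $n$ iid centered vectors in $\mathbb R^D$ of norm at most $\beta$, divided by $\sqrt n$, can be coupled with a Gaussian vector of the same covariance at root mean squared distance at most $5\sqrt D\beta(1+\log n)/\sqrt n$.*

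*b) (Royen, 2014.) Under a centered Gaussian measure on $\mathbb R^D$, the probability of a finite intersection of closed symmetric convex sets is at least the product of their probabilities.*

*c) (Gaussian concentration and comparison; Giné and Nickl, 2016, Chapter 2.) A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ or more with probability at most $2e^{-t^2/2}$. For bounded $S$, the variable $\sup_SW$ is either almost surely infinite or integrable, and in the second case $S$ is relatively compact. If $t\mapsto y_t$ is $L$-Lipschitz on a set of diameter $\delta$ in a fixed Euclidean space and vanishes at some point, then $\mathbf E\sup_t|W(y_t)|\prec L\delta$.*

*d) (Boundary-corrected wavelets; Giné and Nickl, 2016, Section 4.3.) For $D=2^{jd}$ and all large $j$, there are nested spaces $S_D$ of dimension $D$ containing the constants. They have Lebesgue-orthonormal bases $\psi_1,\dots,\psi_D$ and Lebesgue projections $Q_D$ such that*

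$$
\|g-Q_Dg\|_\infty\prec D^{-\alpha}\|g\|_{\mathcal H},\qquad
\Big\|\sum b_i\psi_i\Big\|_\infty\prec D^{1/2}|b|_\infty,\qquad
\Big\|\sum b_i\psi_i\Big\|_{\mathcal H}\prec D^{\alpha+1/2}|b|_\infty.
$$

*e) (Sion, 1958.) For a continuous concave–convex function on a product of two convex sets, one of which is compact, the supremum and the infimum can be interchanged.*

In the rest of this appendix F1–F3 hold, and $\Pi_D$ is the $L^2(\mathbb P)$ projection onto $S_D$.

**Lemma B.2 (High Frequencies).** *Uniformly over $\|g\|_{\mathcal H}\le1$, we have $\|g-\Pi_Dg\|\prec D^{-\alpha}$ and $\|g-\Pi_Dg\|_\infty\prec D^{1/2-\alpha}$. If $X$ is a random linear functional that is continuous in the supremum norm and satisfies $\mathbf EX(g)^2\le\|g\|^2$, then*

$$
\mathbf E\sup_{\|g\|_{\mathcal H}\le1}|X(g-\Pi_Dg)|\prec D^{1/2-\alpha}.
$$

*Proof.* The first bound follows from Lemma B.1 d). The second follows by applying $\|h\|_\infty\prec\sqrt D\|h\|$, valid on $S_D$, to $h=Q_Dg-\Pi_Dg$.

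For the third, telescope $g-\Pi_Dg$ along the dimensions $2^{id}D$. The $i$th increment has norm $\prec(2^{id}D)^{-\alpha}$ and lies in a space of dimension $2^{(i+1)d}D$. On such a space, the expected operator norm of $X$ is at most the square root of the dimension. The resulting series is geometric. ∎

We next define a Gaussian version of the game. Choose $D_n\asymp n^{1/5}$, let $(e_i)$ be an orthonormal basis of the $\mathbb P$-centered functions in $S_{D_n}$, and put

$$
G_n=\sum_iW(e_i)e_i,\qquad C_n=\sqrt n\,\Lambda_n^\circ,\qquad
\phi_n(x)=\max_{\lambda\in C_n}\Big\{\langle x-G_n,\lambda\rangle-\tfrac12\|\lambda\|^2\Big\}.
$$

Let $L_n$ be the metric projection of $G_n$ onto $C_n$, and define

$$
\Delta_n(x)=\phi_n(x)-\phi_n(0),\qquad H_n(x)=\Delta_n(x)+\langle L_n,x\rangle.
$$

These functions depend on $x$ only through $\Pi_Vx$.

**Lemma B.3 (The Gaussian Adversary).**

*i) $\mathbf E\phi_n(0)\prec n^{1/(2\alpha+1)}$.*

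*ii) $H_n$ is convex, $\|\nabla H_n(x)\|\le\|x\|$, and $0\le H_n(x)\le\|x\|^2/2$.*

*iii) If $u\in tC_n$ with $t>0$, then $|\langle G_n-L_n,u\rangle|\le t\phi_n(0)$.*

*iv) For any $y_1,\dots,y_j\in L^2(\mathbb P)$ and convex $\Psi:\mathbb R^j\to\mathbb R$,*

$$
\mathbf E\Psi(\langle L_n,y_1\rangle,\dots,\langle L_n,y_j\rangle)\le\mathbf E\Psi(W(y_1),\dots,W(y_j)).
$$

*The same holds with $G_n$ in place of $L_n$.*

*v) In probability, $H_n(x)\to\|x\|^2/2$ uniformly on compact subsets of $V$, and $\langle L_n,x\rangle\to W(x)$ for each centered $x\in V$.*

*Proof.* i) The objective defining $\phi_n(0)$ is at most $\|\Pi_DG_n\|^2/2+|\langle G_n,\lambda-\Pi_D\lambda\rangle|$. Lemma B.2 gives $\mathbf E\phi_n(0)\prec D+\sqrt nD^{1/2-\alpha}$. Take $D\asymp n^{1/(2\alpha+1)}$.

ii) The maximizer $\lambda_x$ is the metric projection of $x-G_n$ onto $C_n$. It equals $\nabla\phi_n(x)$ and is 1-Lipschitz in $x$. By symmetry, $\lambda_0=-L_n$. The claims follow from convexity of $\phi_n$.

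iii) Apply the variational inequality for the projection to $\pm u/t\in C_n$. For every $x$ it gives

$$
|\langle x-G_n-\lambda_x,u\rangle|\le t\langle x-G_n-\lambda_x,\lambda_x\rangle\le t\phi_n(x). \tag{B.1}
$$

Now set $x=0$.

iv) We use the known fact that a centered contraction of a standard Gaussian vector is dominated by a standard Gaussian in convex order (compare Hargé, 2004), and include the usual martingale proof. After a linear change of variables, the $y_i$ are orthonormal. The vector on the left is then distributed as $F(\mathsf B_1)$, where $F$ is odd and 1-Lipschitz and $\mathsf B$ is a standard Brownian motion. Its mean is zero.

Itô's formula for the heat extension of $F$ gives $F(\mathsf B_1)=\int_0^1\Sigma_t\,d\mathsf B_t$ with $\|\Sigma_t\|_{\rm op}\le1$. Add $\int_0^1(\mathrm{Id}-\Sigma_t\Sigma_t^\top)^{1/2}d\mathsf B_t'$, where $\mathsf B'$ is an independent Brownian motion. The sum is standard Gaussian by Lévy's characterization, and its conditional mean given $\mathsf B$ is $F(\mathsf B_1)$. Jensen's inequality finishes the proof.

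v) First let $x$ lie in the linear span of $\bigcup_n\Lambda_n^\circ$. Then $x\in tC_n$ with $t=O(n^{-1/2})$. By i), ii) and iv), $\sup_{0\le\tau\le1}\phi_n(\tau x)=O_{\mathbb P}(n^{1/9})$. Hence (B.1) gives, uniformly in $\tau\in[0,1]$,

$$
\langle\lambda_{\tau x},x\rangle=\tau\|x\|^2-\langle G_n,x\rangle+o_{\mathbb P}(1).
$$

Therefore $\langle L_n-G_n,x\rangle\to0$ and $H_n(x)=\int_0^1\langle\lambda_{\tau x}-\lambda_0,x\rangle\,d\tau\to\|x\|^2/2$.

The first limit extends to $V$ because $\mathbf E\langle L_n-G_n,x\rangle^2\le4\|x\|^2$ by iv). The second extends to $V$, uniformly on compact sets, by the gradient bound in ii). Finally, $\langle G_n,x\rangle=W(\Pi_{D_n}x)\to W(x)$ for centered $x$. ∎

Let $R=\{r_\theta:\theta\in\Theta\}$, and let $\mathcal R$ be its closed convex hull in $L^2(\mathbb P)$. The sample counterpart of $\phi_n$ is

$$
\hat\phi_n(x)=\max_{\lambda\in\Lambda_n^\circ}\big\{\sqrt n\langle x,\lambda\rangle+n\mathbb E\lambda-n\mathbb E_nf_*(\lambda)\big\}.
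$$

**Lemma B.4 (Reduction to the Gaussian Game).** *For each $n$, the sample can be coupled with $W$ so that*

$$
\sup_x\big|\hat\phi_n(x)\wedge n^{1/6}-\phi_n(x)\wedge n^{1/6}\big|=o_{\mathbb P}(1). \tag{B.2}
$$

*Consequently,*

$$
n\Gamma_n=\inf_{\sqrt nR}\Delta_n-\inf_{\sqrt n\mathcal R}\Delta_n+o_{\mathbb P}(1). \tag{B.3}
$$

*Every $o_{\mathbb P}(1/n)$-minimizer of $U_n$ is an $o_{\mathbb P}(1)$-minimizer of $\theta\mapsto\Delta_n(\sqrt n\,r_\theta)$. The same conclusions hold when $\Theta$ is replaced by subsets $\Theta_n\ni\theta_*$.*

*Proof.* Since $\sum_ie_i^2\prec D_n$ pointwise, Lemma B.1 a) couples $(\sqrt n\,\mathbb E_ne_i)_i$ with $(W(e_i))_i$ at distance $O_{\mathbb P}(D_n\log n/\sqrt n)$. The empirical Gram matrix of an orthonormal basis of $S_{D_n}$ differs from the identity by $O_{\mathbb P}(D_n/\sqrt n)$, as one sees from its expected squared Frobenius error.

Consider $\lambda\in\Lambda_n^\circ$ with $\|\lambda\|\le n^{-2/5}$. Write $\lambda_1=\Pi_{D_n}\lambda$ and $\lambda_2=\lambda-\lambda_1$. As $\alpha>4$, Lemma B.2 gives $\|\lambda_2\|_\infty\prec n^{-7/10}$, and so $\|\lambda\|_\infty\prec n^{-3/10}$. Uniformly over these $\lambda$,

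$$
\begin{aligned}
(\mathbb E_n-\mathbb E)\lambda_1-n^{-1/2}\langle G_n,\lambda\rangle&=O_{\mathbb P}(n^{-6/5}\log n),&
(\mathbb E_n-\mathbb E)\lambda_2&=O_{\mathbb P}(n^{-6/5}),\\
\mathbb E_n\lambda^2-\|\lambda\|^2&=O_{\mathbb P}(n^{-11/10}),&
\mathbb E_n|\lambda|^3&=O_{\mathbb P}(n^{-11/10}).
\end{aligned}
$$

The third bound uses the Gram matrix for $\lambda_1^2$ and Cauchy–Schwarz for $\lambda_1\lambda_2$.

Let $F$ be the objective defining $\hat\phi_n(x)$, and let $\tilde F(\lambda)=\sqrt n\langle x-G_n,\lambda\rangle-n\|\lambda\|^2/2$. A Taylor expansion of $f_*$ gives $F-\tilde F=o_{\mathbb P}(1)$ uniformly on this ball. The difference does not depend on $x$.

Suppose a maximizer of $F$ lies outside the ball, and rescale it to a point $\lambda$ of norm $n^{-2/5}$. Concavity gives $F(\lambda)\ge F(\lambda/2)$, so

$$
F(\lambda)\ge2F(\lambda/2)-F(\lambda)=n^{1/5}/4+o_{\mathbb P}(1).
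$$

The same argument applies to $\tilde F$. With probability tending to one, restricting to the ball therefore changes neither maximum after truncation at $n^{1/6}$. This proves (B.2).

Replacing $\Lambda_n$ by $\Lambda_n^\circ$ changes $U_n$ and both terms of (1.2) by $o(1/n)$. After this replacement, $nU_n(\theta)=\hat\phi_n(\sqrt n\,r_\theta)$. The payoff is affine in $r_\theta$, so Lemma B.1 e) gives $n\sup\underline U_n=\inf_{\sqrt n\mathcal R}\hat\phi_n$. Both $R$ and $\mathcal R$ contain zero, and $\phi_n(0)=o_{\mathbb P}(n^{1/6})$. The truncation thus affects neither the infima nor the approximate minimizers. ∎

## C Proofs

### C.1 Theorem 3.1

The payoff is Lipschitz in $\lambda$ for the supremum norm, so we may take $\Lambda_n=\Lambda_*$. Write $M_n=M+\nu_n$ for the two terms of (2.1).

Every function class used below is a Lipschitz image, in the supremum norm, of a product of bounded Euclidean sets and bounded subsets of $\mathcal H^p$. Its entropy is $O(\varepsilon^{-d/p})$ with $d/p<2$, so it is Donsker (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.5.6). Since $|\ell_1(\theta,w,y)|\prec|w|$, asymptotic equicontinuity gives, for each $c'>0$,

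$$
\sup_{\theta,\lambda}\{|\nu_n(\theta,\lambda)|-c'\|\lambda\|^2\}=o_{\mathbb P}(n^{-1/2}).
$$

*Step 1: localization.* By this bound and G3, the pair $(\theta_*,0)$ has tolerance $o_{\mathbb P}(n^{-1/2})$. Choose a pair $(\hat\theta,\hat\lambda)$ with tolerance $\eta\le\Gamma_n+n^{-2}$, so that $\eta=o_{\mathbb P}(n^{-1/2})$ as well. Uniformly in $\theta$,

$$
M(\theta,\lambda)=\langle g_\theta,\lambda\rangle_\Omega+O(\|\lambda\|^2).
$$

Hence, for small constants $c_1,c_2>0$,

$$
\eta\ge M_n(\hat\theta,c_1g_{\hat\theta})-M_n(\theta_*,\hat\lambda)\ge c_2(\|g_{\hat\theta}\|^2+\|\hat\lambda\|^2)-o_{\mathbb P}(n^{-1/2}).
$$

It follows that $|\hat\theta-\theta_*|+\|\hat\lambda\|=o_{\mathbb P}(n^{-1/4})$.

*Step 2: deviations.* By G3 and convexity, $-c_3u\in\Lambda_*$ for some $c_3>0$. For $t=\tau/\sqrt n$ with $0\le\tau\le\tau_0$, put

$$
\lambda_t=(1-t/c_3)\hat\lambda-tu,\qquad\theta_t=\hat\theta-ta.
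$$

Both are feasible with probability tending to one. Let the adversary move to $\lambda_t$, and let the minimizing player randomize between $\theta_t$ and $\theta_1$. This gives

$$
\eta\ge[M_n(\hat\theta,\lambda_t)-M_n(\hat\theta,\hat\lambda)]-[M_n(\theta_t,\hat\lambda)-M_n(\hat\theta,\hat\lambda)]-t[M_n(\theta_1,\hat\lambda)-M_n(\theta_t,\hat\lambda)].
$$

Expand the population parts around $(\theta_*,0)$, using G2, Step 1 and $\langle\dot g_j,u\rangle_\Omega=0$. Up to $o_{\mathbb P}(1/n)$, uniformly in $\tau$, the three terms contribute

$$
t\langle\hat\lambda,u\rangle_\Omega-\tfrac12t^2\|u\|_\Omega^2,\qquad
t\langle a^\top\dot g,\hat\lambda\rangle_\Omega,\qquad
-t\langle g_{\theta_1},\hat\lambda\rangle_\Omega.
$$

The terms involving $\hat\lambda$ cancel, because $g_{\theta_1}=a^\top\dot g+u$.

For the empirical parts, write the first two differences as integrals of derivatives. In the first, the integrand converges in $L^2$ to $-\partial_w\ell_1(\theta_*,0,Y)^\top u$. The integrand in the second and the functions in the third have $L^2$ norm $O(\|\hat\lambda\|)$. By equicontinuity, the total contribution is $t\sigma\xi_n/\sqrt n+o_{\mathbb P}(1/n)$, where

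$$
\xi_n=-\sigma^{-1}\sqrt n(\mathbb E_n-\mathbb E)[\partial_w\ell_1(\theta_*,0,Y)^\top u(Z)]\to_d\mathcal N(0,1).
$$

Thus $n\Gamma_n\ge\sup_{0\le\tau\le\tau_0}\{\tau\sigma\xi_n-\tau^2\|u\|_\Omega^2/2\}-o_{\mathbb P}(1)$. Since $\xi_n$ is tight and $\tau_0$ is arbitrary, the theorem follows. ∎

### C.2 Theorem 3.2

We evaluate the two infima in (B.3). Convexity of $H_n$ and $H_n(0)=0$ imply

$$
\Delta_n(\tau y)\ge\tau\{H_n(\tau_0y)/\tau_0-\langle L_n,y\rangle\}\qquad\text{for }\tau\ge\tau_0>0. \tag{C.1}
$$

*Step 1: the model.* For $\theta\ne\theta_*$, the vector $y_\theta=x_\theta/|\theta-\theta_*|$ is a value of the Lipschitz map

$$
(\theta,v)\mapsto\int_0^1v^\top\nabla x_{\theta_*+t(\theta-\theta_*)}\,dt,\qquad\theta\in\Theta,\ |v|\le1.
$$

The $y_\theta$ therefore form a relatively compact set, and Lemmas B.1 c) and B.3 iv) give $\sup_\theta|\langle L_n,y_\theta\rangle|=O_{\mathbb P}(1)$. Their norms are bounded away from zero by F3.

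By (C.1) and Lemma B.3 v), we have $\Delta_n(\sqrt n\,x_\theta)\ge1$ whenever $\sqrt n|\theta-\theta_*|\ge\tau_0$. This holds with limiting probability arbitrarily close to one if $\tau_0$ is large.

For $|h|\le\tau_0$, the remainder $\sqrt n\,x_{\theta_*+h/\sqrt n}-h^\top\Pi_Vs_{\theta_*}$ vanishes at zero and is $O(n^{-1/2})$-Lipschitz in $h$. The same lemmas give, uniformly in these $h$,

$$
\Delta_n(\sqrt n\,x_{\theta_*+h/\sqrt n})=\tfrac12h^\top Jh-h^\top W(\Pi_Vs_{\theta_*})+o_{\mathbb P}(1). \tag{C.2}
$$

Here we use that projections of centered functions are centered, because $1\in V$. Hence $\inf_{\sqrt nR}\Delta_n\to-\omega(T)^2/2$. Every approximate minimizer satisfies $\sqrt n(\hat\theta_n-\theta_*)=J^{-1}W(\Pi_Vs_{\theta_*})+o_{\mathbb P}(1)$, which proves ii).

*Step 2: upper bound for the mixtures.* Let $K_0$ be the closed convex cone generated by the $x_\theta$. It contains $T$, because $\theta_*$ is interior. Thus $K_0=T\oplus K$, and $\omega:=\omega(K_0)$ satisfies $\omega^2=\omega(T)^2+\omega(K)^2$.

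Every fixed nonnegative combination $x$ of the $x_\theta$ lies in $\sqrt n\,\Pi_V\mathcal R$ for large $n$, and $\Delta_n(x)\to\|x\|^2/2-W(x)$. Take finitely many such $x$ from a countable dense family, and then enlarge the finite set. If $\omega=\infty$ almost surely, this shows that $\inf_{\sqrt n\mathcal R}\Delta_n\to-\infty$, which proves the limit in i). Otherwise it shows that

$$
\inf_{\sqrt n\mathcal R}\Delta_n\le-\omega^2/2+o_{\mathbb P}(1).
$$

*Step 3: lower bound for the mixtures.* In the remaining case, $\mathbf E\omega<\infty$ and $S=\{x\in K_0:\|x\|\le1\}$ is compact, by Lemma B.1 c). Put $\omega_n=\sup_S\langle L_n,x\rangle\ge0$.

Pointwise convergence gives $(\omega-\omega_n)\vee0\to0$ in probability. This variable is dominated by $\omega$, so it also converges in $L^1$. On the other hand, $\mathbf E\omega_n\le\mathbf E\omega$ by Lemma B.3 iv). Together these facts give $\omega_n\to\omega$ in $L^1$.

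Uniformly over unit vectors $y\in K_0$ and $0\le\tau\le\tau_0$, Lemma B.3 v) now gives

$$
\Delta_n(\tau y)\ge\tau^2/2-\tau\omega_n-o_{\mathbb P}(1)\ge-\omega^2/2-o_{\mathbb P}(1).
$$

For $\tau\ge\tau_0$, (C.1) gives $\Delta_n(\tau y)\ge\tau(\tau_0/2-\omega-o_{\mathbb P}(1))$. This is nonnegative with limiting probability arbitrarily close to one if $\tau_0$ is large. Hence $\inf_{\sqrt n\mathcal R}\Delta_n\to-\omega^2/2$, and (B.3) gives $2n\Gamma_n\to_d\omega(K)^2$.

Finally, if $K$ contains a unit vector $y$, then $\omega(K)\ge W(y)\vee0$. The limit is therefore identically zero exactly when $K=\{0\}$. ∎

### C.3 Theorem 3.3

Here $V=L^2(\mathbb P)$ and $\sqrt n=N^{1+\alpha+\kappa}$. Choose a wavelet dimension $D\asymp N^{1+\kappa/\alpha}$, so that $\sqrt nD^{-\alpha}\asymp N$. Put $t_n=D^{\alpha+1/2}\sqrt{\log n/n}$. By Lemma B.3 i),

$$
t_n\phi_n(0)=O_{\mathbb P}\Big(N^{\frac12+\frac{\kappa}{2\alpha}+\frac{1+2\kappa}{2\alpha+1}}\sqrt{\log n}\Big)=o_{\mathbb P}(N), \tag{C.3}
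$$

because the exponent is at most $\frac12+\frac18+\frac13<1$.

**Upper bound.** Let $q(\lambda)=\langle G_n,\lambda\rangle-\|\lambda\|^2/2$, so that $q(L_n)=\phi_n(0)$. Let $z_\theta=\sqrt n(\rho_\theta-\rho_{\theta_*})$. For $\lambda\in C_n$, symmetry gives $\phi_n(x)\ge q(\lambda)-\langle x,\lambda\rangle$. The first infimum in (B.3) is at most zero. It therefore suffices to find $\lambda\in C_n$ with

$$
q(\lambda)\ge\phi_n(0)-O_{\mathbb P}(N),\qquad\sup_\theta\Big|\int z_\theta\lambda\Big|=O_{\mathbb P}(N). \tag{C.4}
$$

We obtain $\lambda$ by correcting $L_n$. The size of the correction is controlled by a Gaussian small-ball bound, in the spirit of Kuelbs and Li (1993).

Identify $S_D$ with $\mathbb R^D$ through the basis $(\psi_i)$. Define a norm and a convex function on $\mathbb R^D$ by

$$
\|\beta\|_*=\sup_\theta|\beta^\top Q_Dz_\theta|+\frac{N|\beta|_\infty}{\sqrt{\log n}},\qquad
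\mathcal E(\beta)=\min_h\big\{\tfrac12|h|^2+\|\beta-h\|_*\big\}.
$$

*Step 1: $\mathbf E\,\mathcal E(c\xi)\prec N$ for standard Gaussian $\xi\in\mathbb R^D$ and fixed $c>0$.* Cover $\Theta$ by $O(N)$ cells of diameter at most $N^{-\kappa}$, and choose a point $\theta_i$ in each. Let $F\subset\mathbb R^D$ be the span of the vectors $Q_Dz_{\theta_i}$ and a wavelet space of dimension $\asymp N$. Then $\dim F\prec N$. Let $\xi^\perp$ be the projection of $\xi$ onto $F^\perp$.

By F1, $\|z_\theta-z_\vartheta\|_{\mathcal H}\prec\sqrt n|\theta-\vartheta|$. The projection of $Q_Dz_\theta$ onto $F^\perp$ is thus $O(\sqrt nN^{-\alpha})$-Lipschitz, and it vanishes at every $\theta_i$. On each cell, Lemma B.1 c) gives

$$
\mathbf E\sup_\theta|(\xi^\perp)^\top Q_Dz_\theta|\prec\sqrt nN^{-\alpha-\kappa}=N.
$$

Also $\mathbf E|\xi^\perp|_\infty\prec\sqrt{\log n}$. By Markov's inequality, each of these $O(N)$ quantities is below a constant multiple of its bound with probability at least $1/2$. Each such event is symmetric and convex. Lemma B.1 b) shows that, for a large constant $C$, the set

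$$
\mathcal S=\{\beta\in F^\perp:\|\beta\|_*\le CN\}
$$

has Gaussian measure at least $e^{-O(N)}$ in $F^\perp$.

The distance to $\mathcal S$ is 1-Lipschitz and vanishes on $\mathcal S$. Concentration therefore gives $\mathbf E\operatorname{dist}(\xi^\perp,\mathcal S)^2\prec N$. Adding $\dim F$ gives $\mathbf E\operatorname{dist}(\xi,\mathcal S)^2\prec N$. The claim follows from $\mathcal E(c\xi)\le c^2\operatorname{dist}(\xi,\mathcal S)^2/2+cCN$.

*Step 2: the correction.* Consider the three vectors

$$
\beta^{1}=Q_DL_n=(\langle L_n,\psi_i/\rho_{\theta_*}\rangle)_i,\qquad
\beta^{2}=(\langle L_n,\psi_i\rangle)_i,\qquad
\beta^{3}=(\langle G_n,\psi_i\rangle)_i.
$$

By Lemma B.3 iv), each is dominated in convex order by a centered Gaussian vector with covariance at most $c^2\mathrm{Id}$, and hence by $c\xi$. Step 1 gives $\mathcal E(\beta^j)=O_{\mathbb P}(N)$ for $j=1,2,3$.

Let $h\in S_D$ attain the minimum in $\mathcal E(\beta^1)$. Then

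$$
|h|^2+\|\beta^1-h\|_*=O_{\mathbb P}(N). \tag{C.5}
$$

By the first-order condition, $h$ is a subgradient of the norm $\|\cdot\|_*$. Thus $|h^\top\beta|\le\|\beta\|_*$ for every $\beta$. Splitting $\beta$ as in the definition of $\mathcal E$ gives $|h^\top\beta|\le|h|^2/2+\mathcal E(\beta)$. Apply this to $\beta^2$ and $\beta^3$ to obtain

$$
q(L_n-h)=\phi_n(0)+\langle L_n-G_n,h\rangle-\tfrac12\|h\|^2\ge\phi_n(0)-O_{\mathbb P}(N).
$$

Next,

$$
\int z_\theta(L_n-h)=(\beta^1-h)^\top Q_Dz_\theta+\langle L_n,(z_\theta-Q_Dz_\theta)/\rho_{\theta_*}\rangle.
$$

The first term is uniformly $O_{\mathbb P}(N)$ by (C.5). In the second, the function paired with $L_n$ vanishes at $\theta_*$ and is Lipschitz in $\theta$ with constant $\prec\sqrt nD^{-\alpha}\asymp N$. This term is uniformly $O_{\mathbb P}(N)$ by Lemmas B.1 c) and B.3 iv).

*Step 3: feasibility.* Convex domination gives $|\beta^1|_\infty=O_{\mathbb P}(\sqrt{\log n})$, and (C.5) then gives the same bound for $|h|_\infty$. Since $\Lambda_*$ contains a Hölder ball, Lemma B.1 d) yields $h\in tC_n$ with $t=O_{\mathbb P}(t_n)$. Hence $\lambda=(L_n-h)/(1+t)$ lies in $C_n$. By concavity, $q(0)=0$ and (C.3),

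$$
q(\lambda)\ge\frac{q(L_n-h)}{1+t}\ge\phi_n(0)-t\phi_n(0)-O_{\mathbb P}(N)=\phi_n(0)-O_{\mathbb P}(N).
$$

This proves (C.4), and with it i).

**Lower bound.**

*Step 1: the model.* Take a compactly supported orthonormal wavelet of class $C^{\lceil p\rceil}$ with at least two vanishing moments. Rescale it dyadically so that it is supported in $[0,1]$. In any dimension $d'$, its tensor products, dilates and translates give, at each level $l$, a family of $2^{ld'}$ functions supported in distinct dyadic subcubes of $[0,1]^{d'}$. These functions are orthonormal, also across levels, and are orthogonal to affine functions.

Put $N_j=2^{jdk}$, and define three families, each indexed by $i\le N_j$.

- The $w_{ji}$ are the functions on $[0,1]^d$ at level $jk$.
- The $\chi_{ji}$ are the functions on $[0,1]^k$ at level $jd$, multiplied by $N_j^{-1/2}$ and extended by zero.
- The $u_{ji}$ are given by $u_{ji}=N_j^{-1/2}\sum_l\epsilon_{il}w_{jl}$, where $(\epsilon_{il})$ is a Hadamard matrix of order $N_j$.

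The $u_{ji}$ are orthonormal. For $0\le l\le\lceil p\rceil$, derivatives of order $l$ are $O(N_j^{l/d})$ for $u_{ji}$ and $O(N_j^{l\kappa})$ for $\chi_{ji}$. On $\Theta=[-1,1]^k$, with $\theta_*=0$, set

$$
\rho_\theta=1+\varepsilon\Big\{\sum_{i\le k}\theta_iw_{1i}+\sum_{j\ge2}N_j^{-\alpha-\kappa}\sum_{i\le N_j}[\chi_{ji}(\theta)-\chi_{ji}(-\theta)]u_{ji}\Big\}.
$$

At each $\theta$, at most one term per level is nonzero. Since $\alpha>4$, the series converges uniformly together with its first three derivatives in $\theta$. For small $\varepsilon$, it defines densities bounded below by $1/2$.

The level-$j$ terms of $\rho_\theta$ and $\nabla_\theta\rho_\theta$ have $l$th derivatives in $y$ of order $2^{jk(l-p)}$. Splitting the sum at $2^{jk}\asymp|y-y'|^{-1}$ bounds both functions in $\mathcal H^p$, because $p$ is not an integer. Finally, $\int\rho_\theta w_{1i}=\varepsilon\theta_i$ gives identification and nonsingular information. Thus F1 holds, and $\mathbb P$ is uniform.

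*Step 2: its convex hull.* We have $r_{-\theta}=-r_\theta$, so $\mathcal R$ is symmetric. For $j\ge2$, orthogonality gives

$$
\frac{\int r_\theta\chi_{ji}(\theta)\,d\theta}{\int|\chi_{ji}(\theta)|\,d\theta}=c_0N_j^{-\alpha-\kappa}u_{ji},
$$

where $c_0>0$ does not depend on $j$ or $i$. The left side belongs to $\mathcal R$.

Choose the largest $j$ with $N_j\le N$. Then $N_j\asymp N$ and $\sqrt nN_j^{-\alpha-\kappa}\ge N_j$, so

$$
\sqrt n\,\mathcal R\supset\Big\{\sum_ib_iu_{ji}:\sum_i|b_i|\le c_0N_j\Big\}. \tag{C.6}
$$

*Step 3: fitting the noise.* Let $v=\sum_i\langle G_n,w_{ji}\rangle w_{ji}$. Its coefficients form a centered Gaussian vector with covariance at most $\mathrm{Id}$. Their variances tend uniformly to one, because Lemma B.2 gives

$$
\|w_{ji}-\Pi_{D_n}w_{ji}\|\prec N^{\alpha+1/2}D_n^{-\alpha}\prec n^{-3/10}.
$$

Since $\operatorname{Var}\|v\|^2\le2N_j$, we obtain $\langle G_n,v\rangle=\|v\|^2=N_j(1+o_{\mathbb P}(1))$.

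Moreover, $\|v\|_{\mathcal H}=O_{\mathbb P}(N^{\alpha+1/2}\sqrt{\log n})$, so $v\in tC_n$ with $t=O_{\mathbb P}(t_n)$. Lemma B.3 iii) and (C.3) give $\langle L_n,v\rangle=N_j(1+o_{\mathbb P}(1))$.

In the basis $(u_{ji})_i$, the coefficients of $v$ have $\ell^1$ norm at most $\sqrt{N_j}\|v\|$. With $\tau=1\wedge(c_0/2)$, (C.6) shows that $\tau v\in\sqrt n\mathcal R$ with probability tending to one. By Lemma B.3 ii),

$$
\Delta_n(\tau v)\le-\tau\langle L_n,v\rangle+\tfrac12\tau^2\|v\|^2\le-(\tau/2-o_{\mathbb P}(1))N_j.
$$

Step 1 of Section C.2 gives $\inf_{\sqrt nR}\Delta_n=O_{\mathbb P}(1)$. Now (B.3) proves ii). ∎

### C.4 Theorem 3.5

Apply (B.3) to the restricted parameter set. Since $\sqrt n\,\delta_n\to\infty$, the first infimum still converges to $-\omega(T)^2/2$.

i) Let $E_n$ be the convex hull of the remainders $\sqrt n\{x_\theta-(\theta-\theta_*)^\top\Pi_Vs_{\theta_*}\}$ over $|\theta-\theta_*|\le\delta_n$. It contains zero. The remainders are $O(\sqrt n\,\delta_n)$-Lipschitz in $\theta$, so Lemmas B.1 c) and B.3 iv) give

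$$
\sup_{e\in E_n}(\|e\|+|\langle L_n,e\rangle|)=O_{\mathbb P}(\sqrt n\,\delta_n^2)=o_{\mathbb P}(1).
$$

Thus $\Delta_n(y+e)=\|y\|^2/2-W(y)+o_{\mathbb P}(1)$, uniformly over $e\in E_n$ and $y\in T$ with $\|y\|\le\tau_0$. For large $\tau_0$, this is positive on $\|y\|=\tau_0$ with limiting probability close to one. Convexity along rays from zero then makes it positive for $\|y\|>\tau_0$ as well.

Every rescaled mixture projects into $T+E_n$. The second infimum is therefore at least $-\omega(T)^2/2-o_{\mathbb P}(1)$, which proves i).

ii) Let $z\ne0$ be the projection of $\frac12\partial_v^2x_{\theta_*}$ onto $T^\perp$, and fix a small $\tau>0$. For each $h$, the points $\theta_\pm=\theta_*+h/\sqrt n\pm\tau n^{-1/4}v$ are feasible for large $n$, and

$$
\tfrac12\sqrt n(x_{\theta_+}+x_{\theta_-})\to h^\top\Pi_Vs_{\theta_*}+\tfrac12\tau^2\partial_v^2x_{\theta_*}.
$$

As $h$ varies, these limits $x$ fill $T+\tau^2z$. Along each such sequence, $\Delta_n$ converges to $\|x\|^2/2-W(x)$, by Lemma B.3 ii), iv) and v). Minimizing over finite sets of $h$, and then enlarging these sets, gives

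$$
n\Gamma_n(\delta_n)\ge\tau^2W(z)-\tfrac12\tau^4\|z\|^2-o_{\mathbb P}(1).
$$

Since $W(z)$ is a nondegenerate Gaussian variable, ii) follows. ∎
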